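# Learning Nearly Definite Contrasts of Topic Models and Hidden Markov Models Without Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contrastive spectral methods subtract background moments from foreground moments. The remainder has weights of both signs, and existing guarantees require its components to be linearly independent. We replace this requirement by a count of exceptional components. Let $S$ be the foreground law minus a known multiple $\gamma$ of the background law, on sequences of length $L$ over $D$ symbols. Suppose that $S$ is a signed combination of hidden Markov models with $k$ states in all and total absolute weight at most $1+\gamma$. One of the models is stationary and reversible. The others are arbitrary and have $\kappa$ states in all. We learn $S$ to $\ell_1$ error $\varepsilon$ from independent samples in time $((1+\gamma)kDL/\varepsilon)^{O(\kappa+1)}$. Nothing is assumed about rank, separation, mixing, or the part of the data that cancels. The bound also holds when the reversible model is extended by $\kappa$ pairs of direction-specific states. The output is an evaluator for $S$ and a sampler for its positive part; parameters are not recovered. For signed mixtures of topics, $\kappa$ can be taken to be the smaller of the numbers of positive and negative weights. We show that statistical query algorithms need an exponent linear in this number.

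## 1 Introduction

A data set is often interesting only where it departs from a reference. Most chromatin patterns inside genes also occur between genes, and most word patterns in a specialized corpus occur in ordinary text. The common part may be far too complicated to model even when the difference is simple.

Zou, Hsu, Parkes and Adams [1] proposed to learn such differences by subtracting moments. Subtraction destroys the positive semi-definiteness of the second moment, so they developed a tensor power method for indefinite moments. Their analysis uses exact moments and assumes that all components are linearly independent. The assumption fails when there are more hidden states than symbols, and it becomes quantitatively useless when two components are almost equal. Nor can it simply be deleted, since general hidden Markov models (HMMs) encode noisy parities [2]. This leaves a basic question: *without rank conditions, what determines the cost of learning a contrast?*

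We show that the cost can be bounded in terms of how far the subtracted moments are from being definite. A contrast may have polynomially many components of one sign, in arbitrarily degenerate position. Only the components of the other sign, and the states that depend on the direction of reading, enter the exponent.

**Our contributions.** We define the *defect* $\kappa$ of a signed sequence model of size $n$ and learn every such model in time $n^{O(\kappa+1)}$ (Theorem 4). For signed mixtures of topics, the defect is at most the number of weights of the minority sign (Theorem 1). The linear exponent is optimal among statistical query algorithms (Theorem 2). For HMMs, the result covers a large stationary reversible model combined, with either sign, with small arbitrary models. It also allows the large model to have a few pairs of direction-specific states (Theorem 3). In every case $\gamma$ is known, the part that cancels is unrestricted, and learning is improper.

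## 2 Contrastive learning of sequence models

We observe independent samples from a foreground law $P^{\mathsf f}$ and a background law $P^{\mathsf b}$ on $[D]^L$. For a given $\gamma\ge0$, the *contrast* is the signed measure
$$S:=P^{\mathsf f}-\gamma P^{\mathsf b}.$$
For a word $w$ shorter than $L$, $S(w)$ denotes the total mass of the sequences that begin with $w$. All of our assumptions concern $S$ alone. A typical situation is
$$P^{\mathsf f}=G+\sum_j w_j^{\mathsf f}P_j,\qquad \gamma P^{\mathsf b}=G+\gamma\sum_j w_j^{\mathsf b}P_j,$$
where the $P_j$ are latent variable models and $G$ is an arbitrary nonnegative measure. Then $S=\sum_j(w_j^{\mathsf f}-\gamma w_j^{\mathsf b})P_j$, with total absolute weight at most $1+\gamma$.

The mixture model of [1] has $G=0$, with $\gamma$ so large that only foreground-specific components keep a positive weight. If $S=S_1-S_2$ with $S_1,S_2\ge0$, then the positive part $S_+:=\max(S,0)$ differs from $S_1$ by exactly $\min(S_1,S_2)$. So $S_+$ is the foreground-specific model, up to its overlap with the negative components.

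**Definition 1.** An algorithm *learns $S$ to accuracy* $\varepsilon\in(0,1/2)$ if, with probability at least $1-\varepsilon$, it returns

- a procedure evaluating a function $\hat S$ with $\sum_{z\in[D]^L}|\hat S(z)-S(z)|\le\varepsilon$, and
- a sampler that is within $\varepsilon$ of $S_+/\|S_+\|_1$ in total variation, provided $\|S_+\|_1\ge\varepsilon$.

Its *cost* bounds the number of samples, the learning time, the time per evaluation and, under the same proviso, the expected time per draw. We count real arithmetic operations and treat singular value decompositions as exact. Upper bounds on the size parameters are given to the algorithm.

Earlier guarantees do not reach this setting. Spectral algorithms for HMMs need nonsingular matrices [2, 3] or structural conditions on the transitions and emissions [4]. Later contrastive tensor methods treat sums of independent sources [5, 6]. Without such conditions, the statistically optimal HMM predictor of [7] has exponent $O(k^2+kD)$ in its running time, and the topic learner of [8] is exponential in $k$. Implicit moment methods are polynomial in $k$, but they rely on nonnegative weights [9, 10]. The recent density estimator of [11] likewise concerns positive Gaussian mixtures. Arbitrary HMMs can be learned if one may request continuations of chosen prefixes [12, 13], and a related result holds with logit queries [14]. We have only passive samples, and none of them is drawn from $S$ itself.

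## 3 Contrastive topic modeling

A topic is a probability vector $\mu\in\mathbb R^D$, and a document on that topic has law $\mu^{\otimes L}$. Suppose that
$$S=\sum_{i=1}^k c_i\,\mu_i^{\otimes L},\qquad c_i\ne0,\qquad \sum_i|c_i|\le1+\gamma. \tag{1}$$
Let $k_+$ and $k_-$ count the positive and negative weights. For $\sigma\in(0,1]$, let $k_\sigma$ be $k$ minus the number of singular values of $[\sqrt{|c_1|}\mu_1|\cdots|\sqrt{|c_k|}\mu_k]$ that are at least $\sigma$. Linear independence corresponds to $k_\sigma=0$ for some $\sigma$.

**Theorem 1.** *Let $\kappa=\min\{k_+,k_-,k_\sigma\}$. The contrast (1) can be learned to accuracy $\varepsilon$ at cost*
$$\big((1+\gamma)kDL/(\sigma\varepsilon)\big)^{O(\kappa+1)}.$$

Taking $\sigma=1$ gives a bound with no condition number. In particular, a constant number of foreground-specific topics can be contrasted with polynomially many negatively weighted topics in polynomial time, however the topics are placed.

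Our algorithm uses the data only through statistical queries [15]. Such a query asks for the mean of a $[-1,1]$-valued function under $P^{\mathsf f}$ or $P^{\mathsf b}$, up to an additive tolerance. In this class the exponent is optimal up to a constant factor (Appendix D).

**Theorem 2.** *Let $\kappa\ge1$, $L=2\kappa-1$, $D=2d$ with $d\ge16L^2$, and $\gamma=1$. Suppose that a statistical query algorithm with tolerance $d^{-L/4}$ estimates every contrast (1) with $k_+,k_-\le\kappa$ to $\ell_1$ error $(4e)^{-L}/3$, with probability at least $2/3$. Then it makes at least $2^{\sqrt d/8}/10$ queries.*

### 3.1 Moment decompositions

To see why signs matter, split a document into two halves. For a function $g$ of one half, let $h_g\in\mathbb R^k$ have entries $\sqrt{|c_i|}\,\mathbb E_{\mu_i}g$. The contrastive moment of $g\otimes g'$ is
$$\sum_i\operatorname{sign}(c_i)\,h_g(i)\,h_{g'}(i).$$
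When all signs agree, this is an inner product up to sign, and any proposed linear relation among the hidden vectors $h_g$ can be checked from data.

With mixed signs, a false relation can pass the check. Its error may be orthogonal to itself and to everything measured so far. However, a subspace on which the form vanishes has dimension at most $\min\{k_+,k_-\}$. Section 5 turns this restriction into an algorithm.

## 4 Contrastive hidden Markov models

An HMM has an initial law $\pi$, a time-homogeneous transition matrix $Q$, and emission probabilities $O_y(z)$ for symbols $y$ and states $z$. Following [16], we call it *bidirectional* if there is an involution $z\mapsto z^*$ of its states such that
$$\pi(z^*)=\pi(z),\qquad O_y(z^*)=O_y(z),\qquad \pi(z)Q(z,z')=\pi(z'^*)Q(z'^*,z^*). \tag{2}$$
These conditions make $\pi$ stationary. A pair $\{z,z^*\}$ with $z\ne z^*$ is a *twin pair*. A bidirectional HMM without twin pairs is a stationary reversible HMM. The chain need not be irreducible, so a mixture of bidirectional HMMs is bidirectional.

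**Theorem 3.** *Suppose that $S$ or $-S$ equals*
$$c_0P_0+c_1P_1-c_2P_2,\qquad 0\le c_0,c_1,c_2\le1+\gamma,$$
*where the $P_i$ are HMM laws with at most $k$ states in all, and any term may be absent. Let $P_0$ be bidirectional, and let $P_1,P_2$ be arbitrary. Let $\kappa$ be the number of twin pairs of $P_0$ plus the number of states of $P_1$ and $P_2$. Then $S$ can be learned to accuracy $\varepsilon$ at cost*
$$\big((1+\gamma)kDL/\varepsilon\big)^{O(\kappa+1)}.$$

The range of interest is $1\le\kappa\ll k$. For example, the foreground-specific process may be any HMM with a few states, while subtraction leaves a large unknown reversible remainder of negative weight. The two roles may also be exchanged.

**Relation to contrastive genomics.** The HMM application in [1] concerns histone marks, which carry no strand information. Bidirectional models were introduced for genomic data: states inside transcribed regions have a direction and come in twin pairs, while other states have none [16]. In Theorem 3, twin states may be connected to all other states, and the undirected states of $P_0$ affect only the base of the running time.

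## 5 A spectral method for indefinite moments

Theorems 1 and 3 follow from one general statement, as shown in Appendix A. Write $\bar x$ for the reversal of a word $x$. Fix an integer $n\ge\max\{D,L,1+\gamma,n_0\}$, where $n_0$ is a large absolute constant. Unmarked norms are Euclidean norms or operator norms.

**Definition 2.** A *realization of $S$ of size $n$ and defect $\kappa$* consists of a Euclidean space $V$ of dimension at most $n$, a vector $a\in V$ with $\|a\|\le n$, linear maps $A_y$ on $V$ for $y\in[D]$, and bilinear forms $J_w$ on $V$ for nonempty words $w$. Writing $A_x:=A_{x_t}\cdots A_{x_1}$, we require the following.

- **(R1)** $S(w)=J_w(a,a)$ for $1\le|w|\le L$. Also $J_w(A_yv,v')=J_{yw}(v,v')$ and $J_w(v,A_yv')=J_{wy}(v,v')$.
- **(R2)** For every length $t$, $\ \sum_{|x|=t}\|A_xv\|\le n\|v\|$ and $\sum_{|w|=t}|J_w(v,v')|\le n\|v\|\|v'\|$.
- **(R3)** Every subspace of dimension $\kappa+1$ contains a unit vector $v$ such that $|J_y(v,v)|\ge1/n$ or $|J_y(v,a)|\ge1/n$ for some symbol $y$.

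Put $\alpha(x):=A_xa$. Iterating (R1) gives
$$J_w(A_xv,A_{x'}v')=J_{xw\bar x'}(v,v'),\qquad S(xw\bar x')=J_w(\alpha(x),\alpha(x')). \tag{3}$$

**Theorem 4.** *If $S$ has a realization of size $n$ and defect $\kappa$, then it can be learned to accuracy $1/n$ at cost $n^{O(\kappa+1)}$.*

The algorithm is not given the realization. We use explicit powers of $n$ to make the order of the parameter choices checkable, and we do not optimize them.

### 5.1 Detecting errors with short words

The first ingredient is a substitute for definiteness. Suppose that a set of error vectors looks null on words of length at most $2\kappa+1$. The vectors may still be large, but they have almost no effect on words of any length up to $L$. The proof is in Appendix B.

**Proposition 1.** *Let $\mathcal E\subset V$ consist of vectors of norm at most $n^{25}$. Suppose that*
$$|J_w(e,e')|,\ |J_w(e,a)|,\ |J_w(a,e)|\ \le\ \xi:=n^{-330(\kappa+1)}$$
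*for all $e,e'\in\mathcal E$ and $1\le|w|\le2\kappa+1$. Then for $1\le j\le L$,*
$$\sum_{|f|=j}\Big(\sup_{e\in\mathcal E}|J_f(e,a)|+\sup_{e\in\mathcal E}|J_f(a,e)|\Big)\le n^{-100}.$$

Inserting all short words to expose hidden states is familiar from conformance testing of automata [17]. There the length depends on the number of undiscovered states. Here it depends only on the defect. The positivity that gives reversible chains defect zero is reflection positivity [18].

### 5.2 The estimator

If $L\le2\kappa+4$, we estimate all $D^L$ values of $S$ directly, each to error $n^{-4}D^{-L}$, and Theorem 4 follows. Otherwise choose $r\in\{2\kappa+3,2\kappa+4\}$ with the parity of $L$, and put
$$T:=(L-r)/2\ge1,\qquad \eta:=n^{-380(\kappa+1)}.$$

**Tests and moments.** A *test* is a possibly randomized function $g:[D]^t\to[-1,1]$ with $t\le T$. Its hidden vector is $h_g:=\sum_x\mathbb E[g(x)]\alpha(x)$. For $1\le|w|\le r$, (3) gives
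$$J_w(h_g,h_{g'})=\sum_{x,x'}\mathbb E[g(x)]\,\mathbb E[g'(x')]\,S(xw\bar x'). \tag{4}$$
This is the foreground mean minus $\gamma$ times the background mean of a bounded statistic, so it can be estimated.

The algorithm keeps a dictionary of $m$ tests with hidden vectors $H=[h_1|\cdots|h_m]$. The first test is the constant $1$ on the empty word, so $h_1=a$. Define
$$\Phi v:=\big(J_w(v,h_i),\,J_w(h_i,v)\big)_{i\le m,\ 1\le|w|\le r},\qquad M:=\Phi H.$$
The entries of $M$ are of the form (4). Let $\hat M$ be an estimate of $M$, and put $\Gamma:=\hat M\hat M^\top+\eta^2I$.

Let $R$ select the coordinates with $|w|\le r-1$. For the same indices $(i,w)$, let $R_y$ select the coordinates $J_{yw}(v,h_i)$ and $J_{wy}(h_i,v)$. Both maps have norm at most $1$, and (R1) gives
$$R\Phi A_y=R_y\Phi. \tag{5}$$

**A convex program on a tree.** A signed measure has no conditional probabilities to guide a filter. We instead grow a random tree of prefixes. A node $x$ receives all its children with some probability $p(x)$, and the weights are $W(\emptyset)=1$ and $W(xy)=W(x)/p(x)$. The weighted hidden states $b_x:=W(x)\alpha(x)$ satisfy $A_yb_x=p(x)b_{xy}$.

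We seek $u_x\in\mathbb R^m$ so that $Hu_x$ can stand in for $b_x$. Fix $u_\emptyset=(1,0,\dots,0)^\top$ and minimize
$$\sum_{xy\in\text{tree}}\Big(\|u_{xy}\|+\eta^{-1}\big\|R_y\hat Mu_x-p(x)R\hat Mu_{xy}\big\|\Big). \tag{6}$$
For dual vectors $\lambda_{xy}$, define vectors $\phi_x$ by the identity
$$\sum_{xy}\langle\lambda_{xy},R_yv_x-p(x)Rv_{xy}\rangle=\sum_x\langle\phi_x,v_x\rangle\qquad\text{for all }(v_x). \tag{7}$$
By the minimax theorem, the minimum of (6) equals
$$\max\Big\{\eta^{-1}\langle\phi_\emptyset,\hat Mu_\emptyset\rangle:\ \|\lambda_{xy}\|\le1,\ \ \|\hat M^\top\phi_x\|\le\eta\text{ for }x\ne\emptyset\Big\}. \tag{8}$$
To *solve* the program means to find, by a fixed deterministic procedure, a primal point and a feasible dual point whose values differ by at most $1$. The ellipsoid method does this in polynomial time. Indeed, the dual region is bounded and contains a ball of known radius about $0$, and the value of (6) at zero bounds the norm of a primal minimizer.

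> **Algorithm 1** Random prefix tree
>
> **input** $\hat M$. Set $X_0:=\{\emptyset\}$. For $t=0,\dots,T$:
>
> 1. If $|X_t|>n^{102}$, abort.
> 2. Solve the program on $X_0\cup\dots\cup X_t$. If the primal value exceeds $n^{20}$, abort.
> 3. If $t=T$, finish.
> 4. For each $x\in X_t$, fix $p(x):=\min\{1,\ n^{60}\|u_x\|+1/(2D)\}$. Independently with probability $p(x)$, put all $D$ children of $x$ in $X_{t+1}$.

A run *forced along* $x$ is one in which the coins of all proper prefixes of $x$ are set to succeed. Write $\mathbb E^x$ for expectation over such a run.

**New tests from the dual.** Take the last program solved in a run, and put $\psi_x:=\Gamma^{1/2}\phi_x/(3D\eta)$ at its non-root nodes. Put $\psi_x:=0$ for all other words. Since $\|\phi_x\|\le D+1$, the constraints in (8) give
$$\|\psi_x\|^2\le\frac{1+(D+1)^2}{9D^2}\le1.$$
So a unit vector $\theta$ defines a test of any length $1\le s\le T$: on input $x$, perform a run forced along $x$ and return $\langle\theta,\psi_x\rangle$. This test uses only the numerical matrix $\hat M$ and does not call earlier tests. The matrix
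$$Z_s:=\sum_{|x|=s}\Phi\alpha(x)\,\mathbb E^x[\psi_x]^\top$$
therefore also has entries of the form (4).

> **Algorithm 2** Contrast estimator
>
> **input** Foreground and background samples; $\gamma,n,\kappa$. Start with $m=1$.
>
> 1. Estimate $M$ by $\hat M$, and then each $Z_s$ by $\hat Z_s$, to operator-norm error $\eta$. Use fresh samples for each estimate.
> 2. If $\|\Gamma^{-1/2}\hat Z_s\|>4$ for some $s$, let $\theta$ be a top right singular vector of this matrix. Add the test of length $s$ defined by $\theta$ to the dictionary, and return to step 1.
> 3. Otherwise **output** $\hat M$.

**Proposition 2.** *If all estimates have the stated accuracy, Algorithm 2 stops with $m<n^3$. For its output, the last primal value $c$ in a run of Algorithm 1 satisfies $\mathbb Ec\le n^4$.*

**The estimate of $S$.** For $|x|=T$, perform a run forced along $x$. Put $\hat u(x):=u_x/W(x)$ if the run finishes, and $\hat u(x):=0$ otherwise. Define $\hat u'$ in the same way with independent coins. Let $\hat M_w$ be the estimate of $M_w:=(J_w(h_i,h_j))_{i,j}$ contained in $\hat M$. For $|x|=|x'|=T$ and $|w|=r$, set
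$$\hat S(xw\bar x'):=\hat u(x)^\top\hat M_w\,\hat u'(x').$$

**Proposition 3.** *Under the hypothesis of Proposition 2, $\ \mathbb E\sum_z|\hat S(z)-S(z)|\le n^{-4}$, where the expectation is over the coins of the runs.*

Appendix C proves both propositions and deduces Theorem 4.

Several devices here come from earlier work. Growing a table of tests goes back to Angluin [19], and spanning sets of histories are central to [13]. Golowich, Liu and Shetty [14] combine an elliptical potential with a program that refits coefficients along a whole history. Forcing one path through a particle system is conditional sequential Monte Carlo [20]. We use the forced runs to turn dual solutions into bounded statistics, so no conditional queries to the data are needed.

## 6 Discussion

For the models above, linear independence can be replaced by a bound on the defect. Degeneracy among the components of the majority sign has only a polynomial cost. Each unit of defect costs a further polynomial factor, and statistical query algorithms cannot avoid this.

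The result has limits. The exponents are far too large for practice. The method does not return topics or transition matrices, which need not be identifiable here. The unrestricted part $G$ must cancel, so it cannot carry unknown weights. The arbitrary HMMs in Theorem 3 are separate summands, and only twin states may be attached to the large chain. Finally, Theorem 2 applies only to statistical query algorithms. Finding a practical estimator with a comparable guarantee is open.

## A Proofs of Theorems 1 and 3

In each case we construct a realization and apply Theorem 4 with $n\ge1/\varepsilon$.

One observation is used twice. Suppose that $|\sum_yJ_y(v,v)|=\|v\|^2$ on a subspace of codimension $\kappa$. Every subspace of dimension $\kappa+1$ meets it in a unit vector, and that vector has $|J_y(v,v)|\ge1/D$ for some $y$. So (R3) holds.

*Proof of Theorem 1.* Take $V=\mathbb R^k$, $a_i=\sqrt{|c_i|}$, $A_y=\operatorname{diag}(\mu_i(y))$, and
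$$J_w(v,v')=\sum_i\operatorname{sign}(c_i)\,v_iv_i'\prod_j\mu_i(w_j).$$
Condition (R1) is immediate. The two sums in (R2) are at most $\|v\|_1\le\sqrt k\|v\|$ and $\|v\|\|v'\|$, and $\|a\|^2\le1+\gamma$.

Applying the observation to the coordinates of one sign gives defect $\min\{k_+,k_-\}$. Next, the map $v\mapsto(J_y(v,a))_y$ has the singular values used to define $k_\sigma$. On a subspace of codimension $k_\sigma$, unit vectors therefore have $\max_y|J_y(v,a)|\ge\sigma/\sqrt D$. This gives defect $k_\sigma$. It suffices to take $n\ge\max\{k,D/\sigma\}$. ∎

*Proof of Theorem 3.* Regard $O_y$ as a diagonal matrix, and put $O_w:=O_{w_1}QO_{w_2}\cdots QO_{w_j}$. An HMM gives the word $w$ probability $\pi^\top O_w\mathbf 1$. Negating all the forms preserves (R2) and (R3), so we may assume $S=c_0P_0+c_1P_1-c_2P_2$. We build one block for each nonzero term.

For $P_0$, discard the states with $\pi(z)=0$. Use functions on the remaining states, with $\|g\|^2=c_0\sum_z\pi(z)g(z)^2$. Put
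$$a=\mathbf 1,\qquad A_y=QO_y,\qquad J_w(g,g')=c_0\sum_z\pi(z)\,g(z^*)\,(O_wg')(z).$$
Clearly $J_w(a,a)=c_0P_0(w)$ and $J_w(g,A_yg')=J_{wy}(g,g')$. By (2),
$$\pi(z)(QO_yg)(z^*)=\sum_{z'}\pi(z')\,g(z'^*)\,O_y(z')\,Q(z',z),$$
which gives $J_w(A_yg,g')=J_{yw}(g,g')$.

Entrywise, $\sum_{|x|=t}|A_xg|\le Q^t|g|$. By stationarity, $Q$ is a contraction in this norm. Hence
$$\sum_{|x|=t}\|A_xg\|\le\sum_z\sqrt{c_0\pi(z)}\,(Q^t|g|)(z)\le\sqrt k\,\|g\|.$$
Similarly $\sum_{|w|=t}|J_w(g,g')|\le\|g\|\,\|Q^{t-1}|g'|\|\le\|g\|\|g'\|$. Finally, $\sum_yJ_y(g,g)=\|g\|^2$ whenever $g$ is constant on twin pairs.

For $P_i$ with $i=1,2$, use pairs $v=(f,g)$ of vectors indexed by its states, with the standard norm. Put
$$a=(\pi,\mathbf 1),\qquad A_y(f,g)=(Q^\top O_yf,\ QO_yg),\qquad J_w(v,v')=\pm c_i\,f^\top O_wg',$$
with the sign of the corresponding term. Condition (R1) is immediate. The sums in (R2) are at most $\|f\|_1+k\|g\|_\infty\le2k\|v\|$ and $c_i\|f\|_1\|g'\|_\infty\le c_i\sqrt k\|v\|\|v'\|$.

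Take the orthogonal sum of the blocks. It satisfies the size bounds for $n\ge4(1+\gamma)k$. Consider the vectors that vanish on the last two blocks and are constant on twin pairs. They form a subspace of codimension at most $2\kappa$, so the observation gives defect $2\kappa$. ∎

## B Proof of Proposition 1

Put $\delta:=n^{-134}$ and $\rho:=n^{160}$.

**An almost invariant subspace.** We build orthonormal vectors $q_1,q_2,\dots$. Let $U_j$ be the span of the first $j$, with $U_0=\{0\}$. Look for a vector
$$v\in\mathcal E\cup\{A_yq_i:i\le j,\ y\in[D]\}$$
at distance more than $\delta$ from $U_j$. If there is one, let $q_{j+1}$ be its normalized component orthogonal to $U_j$. Otherwise stop.

We claim that $q_j$ is a linear combination of vectors $A_xe$, with $e\in\mathcal E$ and $|x|<j$, whose coefficients have absolute sum at most $\rho^j$. By induction, the vector $v$ chosen above has such a representation with $|x|\le j$ and absolute sum at most $\rho^j$. It also has $\|v\|\le n^{25}$, since $\|A_y\|\le n$. So the absolute sum for $q_{j+1}$ is at most
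$$\delta^{-1}\Big(\rho^j+n^{25}\sum_{i=1}^j\rho^i\Big)\le3n^{159}\rho^j\le\rho^{j+1}.$$

For $j\le\kappa+1$, a unit vector $v\in U_j$ thus has a representation with $|x|\le\kappa$ and absolute sum at most $\sqrt n\,\rho^{\kappa+1}$. By (3) and the hypothesis,
$$|J_y(v,v)|\le n\rho^{2\kappa+2}\xi\le n^{-9},\qquad |J_y(v,a)|,\ |J_y(a,v)|\le\sqrt n\,\rho^{\kappa+1}\xi\le\delta. \tag{9}$$
Reaching $j=\kappa+1$ would contradict (R3). So the construction stops at a subspace $U$ of dimension at most $\kappa$, and (9) holds for its unit vectors. Let $\Pi$ be the orthogonal projection onto $U$. The stopping rule gives
$$\|(I-\Pi)e\|\le\delta\quad(e\in\mathcal E),\qquad \|(I-\Pi)A_y\Pi\|\le n\delta.$$

**Long words.** The maps $\tilde A_y:=A_y-(I-\Pi)A_y\Pi$ preserve $U$. We claim that for a unit vector $q\in U$ and $t\le L$,
$$\sum_{|x|=t}\|(A_x-\tilde A_x)q\|\le2n^5\delta,\qquad \sum_{|x|=t}\|\tilde A_xq\|\le2n.$$
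The second bound follows from the first and (R2). For the first, use induction on $t$ and the identity
$$A_x-\tilde A_x=\sum_{s=1}^tA_{x_{>s}}(A_{x_s}-\tilde A_{x_s})\tilde A_{x_{<s}}.$$
Summing in turn over $x_{>s}$, $x_s$ and $x_{<s}$ bounds each of the $t\le n$ terms by $n\cdot Dn\delta\cdot2n$.

For $f=xy$ we have $J_f(q,a)=J_y(A_xq,a)$. Apply (9) to $\tilde A_xq\in U$, and apply (R2) to the difference $(A_x-\tilde A_x)q$. This gives
$$\sum_{|f|=j}|J_f(q,a)|\le D\delta\cdot2n+n^2\cdot2n^5\delta\le3n^7\delta.$$
The same bound holds for $J_f(a,q)$, by writing $f=y\bar x$.

**The supremum.** Extend the basis of $U$ to an orthonormal basis of $V$. Each $e\in\mathcal E$ has coordinates of magnitude at most $n^{25}$ inside $U$, and at most $\delta$ outside it. Therefore
$$\sum_{|f|=j}\sup_{e\in\mathcal E}|J_f(e,a)|\le n\cdot n^{25}\cdot3n^7\delta+n\cdot\delta\cdot n^2\le4n^{-101}.$$
The other sum obeys the same bound. ∎

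## C Analysis of the estimator

Assume until the final proof that all estimates have the stated accuracy. By (R2), every test has $\|h_g\|\le n^2$. So while $m\le n^3$,
$$\|H\|\le n^{7/2},\qquad \|\Phi\|\le2mr\cdot n\cdot n^2\le n^8. \tag{10}$$

The probability of a run of Algorithm 1 is a product with one factor for each coin. On the event $x\in X_{|x|}$, multiplication by $W(x)$ removes exactly the factors of the proper prefixes of $x$. Hence, for any function $\chi$ of the run,
$$\mathbb E\big[\mathbf 1\{x\in X_{|x|}\}\,W(x)\,\chi\big]=\mathbb E^x\big[\mathbf 1\{x\in X_{|x|}\}\,\chi\big]. \tag{11}$$
Levels that are never created are regarded as empty.

### Proof of Proposition 2

**Termination.** Put $\zeta:=\eta/n^8$ and $\Sigma:=HH^\top+\zeta^2I$, an operator on $V$. Suppose that $h^\top\Sigma^{-1}h\le1$. Then $h=Hu+\zeta v$ with $\|u\|,\|v\|\le1$, so
$$\Phi h=\hat Mu+(M-\hat M)u+\zeta\Phi v.$$
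Since $\|\Gamma^{-1/2}\hat M\|\le1$ and $\|\Gamma^{-1/2}\|\le1/\eta$, we get $\|\Gamma^{-1/2}\Phi h\|\le3$.

A test $g$ added in step 2 has $\Phi h_g=Z_s\theta$, and so $\|\Gamma^{-1/2}\Phi h_g\|>4-1=3$. Thus $h_g^\top\Sigma^{-1}h_g>1$, and adding $g$ at least doubles $\det\Sigma$. While $m\le n^3$, it follows that
$$m-1\le n\log_2(1+mn^4/\zeta^2)\le800\,n(\kappa+1)\log_2n<n^3-1,$$
where we used $\kappa+1\le L\le n$. So $m$ never reaches $n^3$.

**Expected value.** Consider the last program solved in a run. By (5), the true states satisfy $R_y\Phi b_x=p(x)R\Phi b_{xy}$. Taking $v_x=\Phi b_x$ in (7) gives $\sum_x\langle\phi_x,\Phi b_x\rangle=0$. Also $\Phi b_\emptyset=Mu_\emptyset$ and $\|\phi_\emptyset\|\le D$. Hence
$$c\le1+\eta^{-1}\langle\phi_\emptyset,\hat Mu_\emptyset\rangle\le1+D-3D\sum_{x\ne\emptyset}\langle\psi_x,\Gamma^{-1/2}\Phi b_x\rangle.$$
By (11), the part of the last sum with $|x|=s$ has expectation $\operatorname{tr}(\Gamma^{-1/2}Z_s)$. This matrix has rank at most $\dim V\le n$. When Algorithm 2 stops, it has norm at most $5$. Therefore $\mathbb Ec\le1+D+15DTn\le n^4$. ∎

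### Proof of Proposition 3

For $0\le t\le T$, define the seminorm
$$N_t(v):=\sum_{T-t<|f|\le L-t}\big(|J_f(v,a)|+|J_f(a,v)|\big).$$
By (R1), (R2) and (10),
$$\sum_yN_{t+1}(A_yv)=N_t(v),\qquad N_0(a)\le n^5,\qquad N_t(Hu)\le n^8\|u\|. \tag{12}$$
Say that a run *passes* level $t$ if it completes step 2 at that level without aborting. In that case $\sum_{x\in X_t}\|u_x\|\le n^{20}$.

**Size of the tree.** Step 4 gives $\mathbb E|X_{t+1}|\le Dn^{80}+\mathbb E|X_t|/2$. So $\mathbb E|X_t|\le n^{82}$ for all $t$. By Markov's inequality and Proposition 2,
$$\Pr[\text{abort}]\le n^{4-20}+n\cdot n^{82-102}\le2n^{-16}. \tag{13}$$

**Residuals.** Let $\mathcal E$ be the set of vectors $e=A_yHu-pHu'$ with $y\in[D]$, $p\in[0,1]$, and
$$\|u\|,\|u'\|\le n^{20},\qquad\|R_y\hat Mu-pR\hat Mu'\|\le\eta n^{20}.$$
This set does not depend on the run. By (10), $\|e\|\le n^{25}$. By (5), $\|R\Phi e\|\le3\eta n^{20}$. Since $h_1=a$, this bounds $|J_w(e,a)|$ and $|J_w(a,e)|$ for $|w|\le r-1$.

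For another element $e'=A_{y'}Hv-p'Hv'$ of $\mathcal E$, we have
$$J_w(e,e')=\sum_iv_iJ_{wy'}(e,h_i)-p'\sum_iv_i'J_w(e,h_i).$$
If $|w|\le r-2$, Cauchy–Schwarz bounds its absolute value by $6\eta n^{40}\le\xi$. Since $r-2\ge2\kappa+1$, Proposition 1 applies to $\mathcal E$.

**Error on the tree.** Suppose that the run passes level $t$, and let $u$ be the solution found at that level. All its residuals $e_{xy}:=A_yHu_x-p(x)Hu_{xy}$ lie in $\mathcal E$. The errors $d_x:=b_x-Hu_x$ satisfy $d_\emptyset=0$ and $d_{xy}=(A_yd_x+e_{xy})/p(x)$. Thus, for $x\in X_t$,
$$d_x=\sum_{s=1}^t\frac{W(x)}{W(x_{<s})}\,A_{x_{>s}}\,e_{x_{\le s}}.$$

The residuals depend on the whole tree, so we bound each term by its supremum over $\mathcal E$. Condition on the run up to the creation of $X_{s-1}$. For a fixed $x$ with $x_{<s}\in X_{s-1}$, the variable $\mathbf 1\{x\in X_t\}W(x)/W(x_{<s})$ has conditional mean at most $1$. Consequently,
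$$\mathbb E\Big[\mathbf 1\{\text{pass }t\}\sum_{x\in X_t}N_t(d_x)\Big]\le\sum_{s=1}^t\mathbb E|X_{s-1}|\cdot D\sum_{|z|=t-s}\sup_{e\in\mathcal E}N_t(A_ze).$$
By (3), $N_t(A_ze)$ is a sum of terms $|J_{zf}(e,a)|$ and $|J_{f\bar z}(a,e)|$ with $|z|+|f|\le L$. So Proposition 1 bounds the sum over $z$ by $Ln^{-100}$. We obtain
$$\mathbb E\Big[\mathbf 1\{\text{pass }t\}\sum_{x\in X_t}N_t(d_x)\Big]\le n^{-15}. \tag{14}$$

**Mass lost by aborting.** Aborting is rare by (13), but we must also show that aborted runs carry little weight. Put $Y_t:=\sum_{x\in X_t}N_t(b_x)$, and keep $Y_t$ constant after the level at which the run ends. If the run passes level $t<T$, then (12) gives
$$Y_{t+1}-Y_t=\sum_{x\in X_t}\Big(\frac{I_x}{p(x)}-1\Big)N_t(b_x),$$
where the $I_x$ are the independent coins. So $Y$ is a martingale.

Write $N_t(b_x)=\beta_x+\beta_x'$, where $\beta_x:=\min\{N_t(b_x),n^8\|u_x\|\}$. By (12), $0\le\beta'_x\le N_t(d_x)$. Whenever $p(x)<1$, we have $p(x)\ge n^{60}\|u_x\|$. So the part of the increment due to the $\beta_x$ has conditional variance
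$$\sum_x\beta_x^2\,\frac{1-p(x)}{p(x)}\le n^{16-60}\sum_x\|u_x\|\le n^{-24}.$$
By (14), the part due to the $\beta'_x$ has expected absolute value at most $2n^{-15}$. Summing over the $T\le n/2$ levels gives $\mathbb E|Y_T-Y_0|\le n^{-11}$. With (12) and (13),
$$\mathbb E[\mathbf 1\{\text{abort}\}Y_T]\le Y_0\Pr[\text{abort}]+n^{-11}\le3n^{-11}. \tag{15}$$

**Error on one side.** Let
$$\Delta:=\sum_{|x|=T}\mathbb E^xN_T\big(\alpha(x)-H\hat u(x)\big).$$
By (11) and (14), runs that finish contribute at most $n^{-15}$. Since $\sum_{|x|=T}N_T(\alpha(x))=Y_0$, identity (11) shows that aborted runs contribute
$$Y_0-\mathbb E[\mathbf 1\{\text{finish}\}Y_T]=\mathbb E[\mathbf 1\{\text{abort}\}Y_T].$$
So (15) gives $\Delta\le n^{-10}$. Identity (11) also gives
$$\sum_{|x|=T}\mathbb E^x\|\hat u(x)\|\le\mathbb Ec\le n^4. \tag{16}$$

**Joining the two sides.** Put $d(x):=\alpha(x)-H\hat u(x)$, and define $d'$ from $\hat u'$ in the same way. By (3), the difference $S-\hat S$ at $xw\bar x'$ equals
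$$J_w\big(d(x),\alpha(x')\big)+J_w\big(H\hat u(x),d'(x')\big)+\hat u(x)^\top(M_w-\hat M_w)\hat u'(x').$$
We sum the absolute values of these terms over $x,w,x'$ and take expectations.

For the first term, the sum over $w,x'$ is $\sum_{|f|=L-T}|J_f(d(x),a)|\le N_T(d(x))$. So it contributes at most $\Delta$.

For the second term, a test of length $t_i\le T$ satisfies
$$\sum_{|w|=r}|J_w(h_i,v)|\le\sum_{|f|=t_i+r}|J_f(a,v)|\le N_T(v).$$
By independence of the two runs and (16), the contribution is at most $\sqrt m\,n^4\Delta\le n^{-9/2}$.

The third term contributes at most $D^r\eta\,n^8\le n^{-10}$, again by independence and (16). The total is at most $n^{-4}$. ∎

### Proof of Theorem 4

Stop Algorithm 2 after $n^3$ rounds in any case. Every matrix has $n^{O(\kappa+1)}$ entries. Every run of Algorithm 1, forced or not, takes time $n^{O(\kappa+1)}$, because its tree has size $n^{O(1)}$. By Hoeffding's inequality, $n^{O(\kappa+1)}$ fresh samples per entry make all estimates accurate with probability at least $1-n^{-2}$. Assume that this event occurs.

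For the evaluator, draw the random numbers for the two forced runs once, and reuse them for every input. By Proposition 3 and Markov's inequality, the resulting deterministic function has $\ell_1$ error at most $1/n$, with probability at least $1-n^{-3}$.

For the sampler, perform two independent unforced runs. If both finish, give the word $xw\bar x'$ the weight $(u_x^\top\hat M_wu'_{x'})_+$, for $x\in X_T$, $x'\in X'_T$ and $|w|=r$. By (R2) and (10), the weights sum to at most $(n^8+D^r\eta)n^{40}\le n^{49}$. Output each word with probability equal to its weight divided by $n^{49}$, and repeat the trial if nothing is output.

By (11), one trial outputs $z$ with probability $\nu(z)/n^{49}$, where $\nu(z):=\mathbb E[\hat S(z)_+]$. Proposition 3 gives $\|\nu-S_+\|_1\le n^{-4}$. If $\|S_+\|_1\ge1/n$, the expected number of trials is at most $2n^{50}$. The output law is then within $n^{-3}$ of $S_+/\|S_+\|_1$ in total variation. ∎

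## D Proof of Theorem 2

We write the planted noisy XOR distribution, whose query complexity is studied in [21], as a contrast of topic models.

Use the alphabet $[d]\times\{\pm1\}$, and let $\mathcal U$ be the uniform law on documents of length $L$. For $v\in\{\pm1\}^d$ and $j=0,\dots,L$, define the topic
$$\mu_j(i,s):=\frac{1+(j/L)\,s\,v_i}{2d}.$$
For a document $((i_1,s_1),\dots,(i_L,s_L))$, put $\chi_v:=\prod_ls_lv_{i_l}$. At each document, $\mu_j^{\otimes L}$ is a polynomial of degree $L$ in $j$, with leading coefficient $L^{-L}\chi_v\,\mathcal U$. Taking the $L$th finite difference gives
$$S_v:=4^{-L}\sum_{j=0}^L(-1)^{L-j}\binom Lj\mu_j^{\otimes L}=\beta\,\chi_v\,\mathcal U,\qquad \beta:=\frac{L!}{(4L)^L}\ge(4e)^{-L}.$$
This combination has $\kappa$ weights of each sign.

Set $P^{\mathsf b}=\mathcal U$ and $P^{\mathsf f}=\mathcal U+S_v$. The negatively weighted topics together have density at most $4^{-L}2^{L-1}2^L=1/2$ with respect to $\mathcal U$. So the instance also has the form given in Section 2, with a nonnegative shared part $G$.

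Fix a query with values in $[-1,1]$. Its means under $P^{\mathsf f}$ and $\mathcal U$ differ by $\beta\,\ell(v)$, where
$$\ell(v)=d^{-L}\sum_{i\in[d]^L}\theta_i\,v_{i_1}\cdots v_{i_L},\qquad|\theta_i|\le1.$$
Let $v$ be uniform. In $\mathbb E\,\ell(v)^{2q}$, only tuples in which every index occurs an even number of times contribute. There are at most $(2qL)^{qL}d^{qL}$ such tuples, so $\mathbb E\,\ell(v)^{2q}\le(2qL/d)^{qL}$. With $q=\lfloor\sqrt d/(4L)\rfloor\ge1$, Markov's inequality gives
$$\Pr\big[|\ell(v)|>d^{-L/4}\big]\le(2qL/\sqrt d)^{qL}\le2^{-\sqrt d/8}.$$

Now suppose that the algorithm makes fewer than $2^{\sqrt d/8}/10$ queries. Answer each query with its mean under $\mathcal U$. These answers are exact for the contrast $0$, so with probability at least $2/3$ the output has $\ell_1$ norm at most $\beta/3$. With probability at least $9/10$ over $v$, the same answers are all valid for $S_v$, whose $\ell_1$ norm is $\beta$. For some $v$, the algorithm therefore fails on $S_v$ with probability at least $2/3-1/10>1/3$. This is a contradiction. ∎
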